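# The Price of a Coin Flip: A Square-Root Law for Gradients through Discrete Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Training latent variable models and quantized networks requires differentiating an expected loss through $n$ discrete random variables. For Gaussian variables, one backward pass gives an unbiased gradient whose variance does not grow with $n$. For discrete variables, existing guarantees either allow bias or lose a factor of $n$, and the best possible dependence on $n$ has been unknown. We show that for smooth deep networks it is $\sqrt n$. Treating a relaxation as a greedy gradient, we bound its truncation error and then remove it. The result is an exactly unbiased estimator with three backward passes and variance $O(\sqrt n)$. A matching lower bound holds for all adaptive algorithms, biased or not. On a class of losses containing these networks, accuracy $\delta\ge n^{-1/2}$ costs $\Theta(\sqrt n/\delta^2)$ passes. With one hidden layer the dimension dependence disappears, while with three ReLU layers it is at least linear.

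## 1 Introduction

Discrete random variables appear in autoencoders, binary networks, conditional computation and combinatorial optimization. In each case one needs the gradient of $\mathbb E f(X)$ with respect to the law of $X$, where $f$ is differentiable and $X$ is discrete. Whether this gradient can be made as cheap as backpropagation is a standing question (Bengio et al., 2013; Andriyash et al., 2018; Shekhovtsov, 2021).

Existing estimators fall into two groups. *Vertex methods* evaluate $f$ only at discrete points. Their guarantees of unbiasedness come with a factor $n$ in cost or variance (Tokui and Sato, 2017; Kunes et al., 2022). *Relaxations* evaluate $f$ at fractional points and are biased unless corrected. To our knowledge, no unbiased estimator has been proved to beat the factor $n$ on neural network losses, and no lower bound in $n$ covers both groups.

Our starting point comes from guided generation. Blasingame and Liu (2025) observe that a gradient taken through a posterior mean is a *greedy* discretization of the exact gradient. Its error is therefore a truncation error, which can be reduced at a price in compute.

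> **Key insight.** A relaxation is a greedy gradient for a process that reveals the discrete variables gradually. If a fraction $\varepsilon$ of the variables is unresolved, the truncation error is $O(\varepsilon\sqrt n)$. One backward pass can therefore serve about $\sqrt n$ variables. In the worst case it cannot serve more.

**Contributions.** We formulate the question as a problem of oracle complexity and prove the following numbers of backward passes for $n$ fair coins. The network rows assume bounded spectral norms, fixed depth and constant accuracy. The last row holds for $n^{-1/2}\le\delta\le c$.

| Losses | Vertex methods | All methods |
|---|---|---|
| Smooth networks, one hidden layer | $\Theta(n)$ | $O(1)$ |
| Smooth networks, three or more hidden layers | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| ReLU networks, three hidden layers | $\Omega(n)$ | $\Omega(n)$ |
| Edge-smooth losses, accuracy $\delta$ | $\Theta(n/\delta^2)$ | $\Theta(\sqrt n/\delta^2)$ |

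Every upper bound is attained by an exactly unbiased estimator. Our two estimators extend to categorical variables with arbitrary logits, with no dependence on the number of categories.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\odot$ for the entrywise product. The point $x[i\to t]$ is $x$ with coordinate $i$ replaced by $t$. The variance of a random vector is the trace of its covariance.

Let $X_i\sim\mathrm{Bernoulli}(p_i)$ be independent and let $f\in C^1([0,1]^n)$. The target is $g=\nabla_p\mathbb Ef(X)$. If $U$ is uniform on $[0,1]^n$ and independent of $X$, then

$$g_i=\mathbb E\big[f(X[i\to1])-f(X[i\to0])\big]=\mathbb E\,\partial_if(X[i\to U_i]).\tag{1}$$

Each coordinate of $g$ asks for a derivative on a different edge of the cube. We measure regularity accordingly. For $x,v\in[0,1]^n$, define the vector $G^v(x)$ by $G^v(x)_i=\partial_if(x[i\to v_i])$.

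**Definition 2.1 (Edge-smooth losses).** The class $\mathcal C(M)$ consists of those $f\in C^1([0,1]^n)$ such that, for all $x,u,v\in[0,1]^n$,

$$|G^v(x)|\le M,\qquad\sum_{j=1}^n\big|G^v(x[j\to u_j])-G^v(x)\big|^2\le M^2.$$

These are the edgewise versions of a bounded gradient and a Hessian of bounded Frobenius norm.

**Definition 2.2 (Smooth networks).** The class $\mathcal N(L,\kappa)$ consists of scalar feedforward networks with $L$ hidden layers in which every weight matrix has spectral norm at most $\kappa$. Widths and biases are arbitrary. Each neuron has its own $C^4$ activation, whose derivatives of orders one to four are bounded by $1$.

After a constant is absorbed into $\kappa$, this covers sigmoid, tanh, softplus, GELU and skip connections.

> **Proposition 2.3 (Smooth networks are edge-smooth).** We have $\mathcal N(L,\kappa)\subset\mathcal C(M)$, where $M$ depends only on $L$ and $\kappa$. For $\kappa=1$ one can take $M=L4^L$.

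The proof is in Appendix B.1.

## 3 An overview of gradient estimation for discrete variables

A *call*, or backward pass, at a point $x$ returns $(f(x),\nabla f(x))$. Algorithms know $p$ and may be randomized and adaptive.

> **Problem statement.** An algorithm has *accuracy $\delta$* on a class if its output satisfies $\mathbb E|\hat g-g|^2\le\delta^2$ for every $f$ in the class. How many calls does accuracy $\delta$ require?

### 3.1 Vertex methods

These methods make calls only in $\{0,1\}^n$. They include REINFORCE (Williams, 1992), ARM (Yin and Zhou, 2019), the hard straight-through estimator (Bengio et al., 2013) and ReinMax (Liu et al., 2023).

A useful benchmark is the bit-flip estimator of Kunes et al. (2022). It picks a uniform index $I$ and returns $n\,e_I\,(f(X[I\to1])-f(X[I\to0]))$. It is unbiased and has variance at most $nM^2$ on $\mathcal C(M)$, so $O(nM^2/\delta^2)$ calls suffice.

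### 3.2 Relaxations

These methods replace $X$ by a fractional vector, as in Gumbel–softmax (Jang et al., 2017; Maddison et al., 2017). A temperature trades bias against variance. The analyses of Andriyash et al. (2018) and Shekhovtsov (2021) quantify this trade-off one variable at a time. The dependence on $n$ comes from the effect that the relaxed variables have on each other's gradients.

## 4 A greedy perspective on relaxation

For $S\subset[n]$, let $X^S$ equal $U$ on $S$ and $X$ elsewhere. Let $V$ be a further independent uniform vector and put $S_\varepsilon=\{i:V_i\le\varepsilon\}$. The *greedy gradient with step $\varepsilon$* is

$$\hat g_\varepsilon=\varepsilon^{-1}\,\mathbf 1_{S_\varepsilon}\odot\nabla f(X^{S_\varepsilon}).$$

For fair coins this is the piecewise linear estimator of Andriyash et al. (2018).

To see why it is greedy, generate fair coins by first drawing $U$ and then $X_i\sim\mathrm{Bernoulli}(U_i)$. Reveal $U$, and reveal the coins in decreasing order of $V_i$. When only $S_\varepsilon$ remains hidden, the posterior mean of $X$ is $X^{S_\varepsilon}$. This coupling does not change the law of $\hat g_\varepsilon$. The estimator thus skips the rest of the process and differentiates the loss at the posterior mean.

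From now on $X,U,V$ are independent and $p$ is arbitrary. Proofs for this section are in Appendix B.

### 4.1 Bias as truncation error

Put

$$G(S)=G^U(X^S),\qquad\mu(\varepsilon)=\mathbb E\,G(S_\varepsilon).$$

Thus $G(S)_i=\partial_if(X^{S\cup\{i\}})$, and $\mu(0)=g$ by (1). One call at $X^S$ reveals the entries of $G(S)$ indexed by $S$.

> **Proposition 4.1 (Truncation error of the greedy gradient).** We have $\mathbb E\hat g_\varepsilon=\mu(\varepsilon)$. If $f\in\mathcal C(M)$, then
> $$\mathbb E|\hat g_\varepsilon|^2\le M^2/\varepsilon,\qquad|\mu(\varepsilon)-g|\le M\varepsilon\sqrt n,$$
> $$\big(\mathbb E|G(S_\varepsilon)-G(\emptyset)|^2\big)^{1/2}\le M\big(2\varepsilon\sqrt n+\sqrt\varepsilon\big).\tag{2}$$

### 4.2 Removing the bias

> **Key insight.** By (2), greedy gradients at nearby steps are close sample by sample. We can take a coarse step and pay only occasionally for a refinement.

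Let $m=\lceil\log_2\sqrt n\,\rceil$ and $\varepsilon_\ell=2^{-\ell}n^{-1/2}$. With $I$ an independent uniform index, define

$$\Delta_\ell=\varepsilon_\ell^{-1}\,\mathbf 1_{S_{\varepsilon_\ell}}\odot\big(G(S_{\varepsilon_\ell})-G(S_{2\varepsilon_\ell})\big)\qquad(1\le\ell\le m),$$

$$\Delta_{m+1}=n\,e_I\big(G(\emptyset)-G(S_{\varepsilon_m})\big)_I.$$

Each correction takes two calls. Following the randomized telescoping of Rhee and Glynn (2015), draw one level $\ell\in\{1,\dots,m+1\}$ with probability $q_\ell\propto2^{-\ell/2}$ and return

$$\hat g=\hat g_{\varepsilon_0}+\Delta_\ell/q_\ell.\tag{3}$$

The two terms use independent randomness.

> **Theorem 4.2 (Unbiased gradients with square-root variance).** Estimator (3) makes at most three calls and is unbiased for every $f\in C^1([0,1]^n)$ and every $p$. On $\mathcal C(M)$,
> $$\mathbb E|\hat g-g|^2\le520\,M^2\sqrt n.$$

Averaging independent copies gives accuracy $\delta\le M$ with $O(M^2\sqrt n/\delta^2)$ calls. The estimator does not need to know $M$.

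## 5 Can any method do better?

Another algorithm might use a different relaxation, learn a control variate, or choose its calls adaptively. None of these improves the rate.

> **Theorem 5.1 (Lower bounds).** There are absolute constants $c,\kappa_0,n_0>0$ such that the following hold for $n\ge n_0$ and $p=(\frac12,\dots,\frac12)$.
>
> 1. For $n^{-1/2}\le\delta\le c$, accuracy $\delta$ on $\mathcal C(1)$ requires $c\sqrt n/\delta^2$ calls.
> 2. Accuracy $1/8$ on $\mathcal N(3,\kappa_0)$ requires $c\sqrt n$ calls.
> 3. Accuracy $1/8$ on ReLU networks with three hidden layers, width $O(n)$ and spectral norms at most $\kappa_0$ requires $cn$ calls. This holds even if a call reveals the germ of $f$ at the queried point.
> 4. Vertex methods require $cn/\delta^2$ calls in the setting of part 1. They require $cn$ calls for accuracy $1/8$ on $\mathcal N(1,\kappa_0)$.

*Proof sketch.* We use losses whose $i$-th derivative carries new information only when coordinate $i$ is fractional. A neuron with unit weight norm detects when more than $3\sqrt n$ coordinates are fractional and switches the loss off. Each call then yields $O(\sqrt n)$ linear measurements of a hidden Gaussian parameter. For part 1 we add a random cubic form, and a rank argument shows that adaptive calls cannot cancel it. The full proof is in Appendix C.

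**Remark 5.2.** Suppose an unbiased estimator makes $k$ calls and has variance at most $v$ on $\mathcal N(3,\kappa_0)$. Averaging and part 2 give $k(64v+1)\ge c\sqrt n$. The variance in Theorem 4.2 therefore has the optimal order in $n$.

## 6 Beyond first order

The hard network spends one layer measuring how fractional its input is and another reacting to it. With only one hidden layer, a higher-order scheme removes the dimension dependence.

Take fair coins and replace $\mu$ by its Richardson extrapolation $\nu(\varepsilon)=2\mu(\varepsilon)-\mu(2\varepsilon)$. For disjoint sets $T,A,B$, write

$$\square(T;A,B)=G(T\cup A\cup B)-G(T\cup A)-G(T\cup B)+G(T).$$

In this section let $\varepsilon_\ell=2^{-\ell-1}$, and let $m\ge1$ be the least integer with $\varepsilon_m\le1/n$. At level $1\le\ell\le m$, put $T_r=\{i:r\varepsilon_\ell<V_i\le(r+1)\varepsilon_\ell\}$ for $r=0,1,2,3$, and define

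$$\Delta'_\ell=\varepsilon_\ell^{-1}\,\mathbf 1_{T_0}\odot\big[\square(T_0;T_1,T_2)+\square(T_0;T_1\cup T_2,T_3)\big].$$

After cancellation, this takes five calls. Using the sets of level $m$, put $\Delta'_{m+1}=n\,e_I\,\square(\emptyset;T_1,T_2)_I$, which takes four. Draw $\ell\in\{1,\dots,m+1\}$ with $q_\ell\propto2^{-\ell/2}$ and return

$$\hat g'=2\hat g_{1/2}-\hat g_1+\Delta'_\ell/q_\ell.\tag{4}$$

> **Theorem 6.1 (Dimension-free gradients for one hidden layer).** For fair coins, estimator (4) makes at most seven calls and is unbiased for every $f\in C^1([0,1]^n)$. On $\mathcal N(1,\kappa)$ its variance is bounded by a constant depending only on $\kappa$.

General categorical variables reduce to fair coins.

> **Corollary 6.2 (Categorical variables).** Let $Y_1,\dots,Y_n\in\mathbb R^K$ be independent one-hot vectors with laws $\mathrm{softmax}(\vartheta_i)$, and let $f\in\mathcal N(L,\kappa)$ have input dimension $nK$. Then $\nabla_\vartheta\mathbb Ef(Y)$ has an unbiased three-call estimator with variance at most $C(L,\kappa)\sqrt n$. For $L=1$ it has an unbiased seven-call estimator with variance at most $C(\kappa)$. Neither constant depends on $K$ or $\vartheta$.

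Both proofs are in Appendix D.

## 7 Conclusion

Viewing relaxation bias as the truncation error of a greedy gradient identifies how many variables one backward pass can serve. For smooth deep networks that number is of order $\sqrt n$, and exact unbiasedness costs only a constant factor. The answer depends on the architecture: one smooth hidden layer permits dimension-free variance, while three ReLU layers force linearly many calls.

## Organization of the appendix

Appendix A discusses earlier work. Appendix B proves the results of Sections 2 and 4. Appendices C and D prove those of Sections 5 and 6. Appendix E states the limitations.

## A Related works

**Relaxations.** The closest work is Andriyash et al. (2018), who use identity (1) and the piecewise linear relaxation. They note that its remaining bias comes from relaxing the other variables. We bound that bias in terms of $n$, remove it, and prove that the resulting rate is optimal. REBAR (Tucker et al., 2017) removes relaxation bias with a score-function term. We know of no sublinear variance bound for it.

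**Numerical viewpoints.** Liu et al. (2023) interpret straight-through as Euler's method and derive ReinMax, which is exact for quadratics. Wang and Bui (2026) reduce its variance, and He and Wu (2026) develop finite-order extensions. Gourevitch et al. (2026) recover straight-through as a single diffusion step, so a link between denoisers and discrete gradients predates this paper. Our step parameter is the fraction of unresolved variables.

**Debiasing.** Multilevel telescoping and its randomized form are standard (Giles, 2008; McLeish, 2011; Rhee and Glynn, 2015). Beatson and Adams (2019) apply them to gradients of limits, and Lemaire and Pagès (2017) combine them with extrapolation. The couplings and moment bounds used here are new.

**Lower bounds.** Part 4 of Theorem 5.1 is in the spirit of zeroth-order lower bounds (Duchi et al., 2015). Our cubic instance is motivated by the hardness of trace estimation (Wimmer et al., 2014). Its analysis uses the standard device of flattening a tensor into a matrix.

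## B The greedy gradient

### B.1 Proof of Proposition 2.3

**Lemma B.1.** Suppose $|Y_{ke}|\le|P_{ke}||T_{ke}|$ for all $k,e$. If the columns of $P$ have norm at most $\alpha$ and the rows of $T$ have norm at most $\beta$, then $\|Y\|\le\alpha\beta$.

*Proof.* By Cauchy–Schwarz, $\sum_e(\sum_kc_kY_{ke})^2\le\alpha^2\sum_e\sum_kc_k^2T_{ke}^2\le\alpha^2\beta^2|c|^2$. ∎

Let $\Phi:[0,1]^n\to\mathbb R^d$ be $C^1$. Given $x,u,v$, write $x^i=x[i\to v_i]$ and $x^{ij}=x^i[j\to u_j]$ for $i\ne j$. Let $J$ and $H$ be the matrices with columns

$$J_i=\partial_i\Phi(x^i),\qquad H_{ij}=\partial_i\Phi(x^{ij})-\partial_i\Phi(x^i).$$

The columns of $H$ are indexed by ordered pairs. Define the seminorms

$$\Lambda=\sup_{i,x}|\partial_i\Phi(x)|,\qquad M_1=\sup_{x,v}\|J\|,\qquad M_2=\sup_{x,u,v}\|H\|.$$

Always $\Lambda\le M_1$. A scalar $\Phi$ lies in $\mathcal C(M)$ exactly when $M_1,M_2\le M$.

**Lemma B.2 (One activation layer).** Let $\Psi_k=\phi_k(\Phi_k)$, with activations as in Definition 2.2. Then

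$$\Lambda(\Psi)\le\Lambda,\qquad M_1(\Psi)\le(1+\Lambda)M_1,\qquad M_2(\Psi)\le(1+3\Lambda)M_2+(1+2\Lambda)M_1^2.$$

*Proof.* The first bound is immediate. Put $t=\Phi(x)$. Then

$$J^\Psi_{ki}=\phi_k'(t_k)J_{ki}+\big[\phi_k'(\Phi_k(x^i))-\phi_k'(t_k)\big]J_{ki}.$$

Since $|\Phi(x^i)-t|\le\Lambda$, Lemma B.1 gives the second bound.

For the third, let $D$ and $\tilde D$ have columns

$$D_j=\Phi(x[j\to u_j])-\Phi(x),\qquad\tilde D_{ij}=\Phi(x^{ij})-\Phi(x^i)-D_j.$$

By the fundamental theorem of calculus, $D$ is the average of $J$ as its parameter $v$ runs along the segment from $x$ to $u$, with column $j$ multiplied by $u_j-x_j$. Likewise, $\tilde D$ is the average of $H$ as that parameter runs from $x$ to $v$, with column $(i,j)$ multiplied by $v_i-x_i$. Hence $\|D\|\le M_1$ and $\|\tilde D\|\le M_2$.

The mean value theorem gives $\zeta_{kij}$ between $\Phi_k(x^i)$ and $\Phi_k(x^{ij})$ with

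$$H^\Psi_{kij}=\phi_k'(\Phi_k(x^{ij}))H_{kij}+\phi_k''(\zeta_{kij})J_{ki}D_{kj}+\phi_k''(\zeta_{kij})J_{ki}\tilde D_{kij}.$$

Both $|\Phi_k(x^{ij})-t_k|$ and $|\zeta_{kij}-t_k|$ are at most

$$P_{kij}=|\Phi_k(x^i)-t_k|+|\Phi_k(x^{ij})-\Phi_k(x^i)|,$$

and the columns of $P$ have norm at most $2\Lambda$. The matrix with entries $J_{ki}D_{kj}$ has norm at most $M_1^2$, because $\|J^\top\mathrm{diag}(c)D\|_F\le M_1^2|c|$.

In the first two terms, replace the argument of the activation derivative by $t_k$ and bound the remainder by Lemma B.1. Their norms are at most $(1+2\Lambda)M_2$ and $(1+2\Lambda)M_1^2$. The third term has norm at most $\Lambda M_2$ by Lemma B.1, since $|J_i|\le\Lambda$. ∎

The identity map has $(\Lambda,M_1,M_2)=(1,1,0)$, and an affine layer multiplies each seminorm by at most $\kappa$. Induction over the layers proves the proposition. For $\kappa=1$ it gives $M_1\le2^L$ and $M_2\le3L4^{L-1}$. ∎

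### B.2 Proof of Proposition 4.1

Suppose $Y$ is a random vector such that $Y_i$ is independent of $V_i$ for each $i$. Then

$$\mathbb E\big[\varepsilon^{-1}\mathbf 1_{S_\varepsilon}\odot Y\big]=\mathbb EY,\qquad\mathbb E\big|\varepsilon^{-1}\mathbf 1_{S_\varepsilon}\odot Y\big|^2=\varepsilon^{-1}\mathbb E|Y|^2.\tag{5}$$

Similarly, $n\,e_IY_I$ has mean $\mathbb EY$ and second moment $n\mathbb E|Y|^2$. The entry $G(S)_i$ does not depend on whether $i\in S$. So (5) gives the mean and second moment of $\hat g_\varepsilon$.

Fix $X,U$ and put $h_j(S)=G(S\triangle\{j\})-G(S)$. Definition 2.1, with $x=X^S$, $u=X^{[n]\setminus S}$ and $v=U$, gives

$$\sum_j|h_j(S)|^2\le M^2,\qquad\sum_j|h_j(S)|\le M\sqrt n.$$

For any function $\varphi$ of sets, differentiating the product measure gives

$$\frac{d}{d\varepsilon}\mathbb E\varphi(S_\varepsilon)=\sum_j\mathbb E\big[\varphi(S_\varepsilon\cup\{j\})-\varphi(S_\varepsilon\setminus\{j\})\big].$$

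Each difference equals $\pm[\varphi(S_\varepsilon\triangle\{j\})-\varphi(S_\varepsilon)]$. Taking $\varphi=G$ yields $|\mu'|\le M\sqrt n$, which is the bias bound.

Now take $\varphi(S)=|G(S)-G(\emptyset)|^2$ and $e(\varepsilon)=\mathbb E\varphi(S_\varepsilon)$. Then

$$e'\le\mathbb E\sum_j\big(2\sqrt\varphi\,|h_j|+|h_j|^2\big)\le2M\sqrt{ne}+M^2.$$

Since $e(0)=0$, the maximum $\bar e$ of $e$ on $[0,\varepsilon]$ satisfies $\bar e\le2M\varepsilon\sqrt{n\bar e}+M^2\varepsilon$. Solving this quadratic inequality proves (2). ∎

### B.3 Proof of Theorem 4.2

By (5), $\mathbb E\Delta_\ell=\mu(\varepsilon_\ell)-\mu(\varepsilon_{\ell-1})$ for $\ell\le m$. Also $\mathbb E\Delta_{m+1}=g-\mu(\varepsilon_m)$. These means telescope, so $\mathbb E\hat g=g$.

For $\ell\le m$ we have $\varepsilon_\ell>1/(2n)$, and hence $\sqrt{\varepsilon_\ell}\le\varepsilon_\ell\sqrt{2n}$. Using (5), and (2) at $\varepsilon_\ell$ and $2\varepsilon_\ell$,

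$$\mathbb E|\Delta_\ell|^2\le\frac{M^2}{\varepsilon_\ell}\Big(6\varepsilon_\ell\sqrt n+(1+\sqrt2)\sqrt{\varepsilon_\ell}\Big)^2\le89M^2\sqrt n\,2^{-\ell}.$$

Since $\varepsilon_m\le1/n$, bound (2) also gives

$$\mathbb E|\Delta_{m+1}|^2\le9M^2n\varepsilon_m=18M^2\sqrt n\,2^{-(m+1)}.$$

Finally, $\sum_{\ell\ge1}2^{-\ell/2}=1+\sqrt2$. Therefore

$$\mathbb E|\hat g-g|^2\le M^2\sqrt n+\sum_\ell\frac{\mathbb E|\Delta_\ell|^2}{q_\ell}\le\big(1+89(1+\sqrt2)^2\big)M^2\sqrt n\le520M^2\sqrt n.\qquad∎$$

## C Lower bounds

### C.1 The hard losses

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- $\rho$ takes values in $[-1,1]$, equals $-1$ on $(-\infty,\frac13]$, and equals $1$ on $[\frac23,\infty)$.
- $\chi$ takes values in $[0,1]$, vanishes outside $(0,1)$, and equals $1$ on $[\frac13,\frac23]$.
- $h$ is odd, $0\le h'\le1$, $h'=1$ on $[-\frac12,\frac12]$, and $h'=0$ outside $[-1,1]$. Thus $|h|\le1$.
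- $\psi$ vanishes on $(-\infty,-2]$, and $\psi(t)=t+2$ for $t\ge-1$.

Call coordinate $i$ *soft* if $x_i\in[\frac13,\frac23]$. Put

$$y(x)=n^{-1/2}(\rho(x_i))_{i\le n},\qquad s(x)=n^{-1/2}\sum_i\chi(x_i).$$

Let $w\in\mathbb R^n$ and $Q\in\mathbb R^{n\times n\times n}$ have independent standard Gaussian entries. We use two models.

- **Linear model.** Here $a=1$ and $z=\langle w,y\rangle$. A *measurement* is any linear functional of $w$.
- **Cubic model.** Here $a\in[n^{-1/2},1]$ and $z=\Theta[y,y,y]$, where
$$\Theta[\alpha,\beta,\gamma]=a\langle w,\alpha\rangle\langle\beta,\gamma\rangle+Q[\alpha,\beta,\gamma].$$
A *measurement* is the value of $\Theta$ at any three vectors.

In either model the hard loss is

$$f=\psi\big(h(z)-s\big).\tag{6}$$

It equals $h(z)+2$ on the vertices.

**Lemma C.1.** A call to (6) can be answered with at most $10\sqrt n$ measurements. A call at a vertex can be answered with one.

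*Proof.* If more than $3\sqrt n$ coordinates are soft, then $s(x)>3$ and $f$ vanishes near $x$. Otherwise the answer is determined by $z(x)$ and by $\partial_iz(x)$ for the soft $i$, since the other partial derivatives of $z$ vanish. The value takes one measurement, and each derivative takes at most three. A vertex has no soft coordinate. ∎

Let $\|Q\|_{\rm inj}$ be the maximum of $Q$ over triples of unit vectors, and define

$$\mathcal E=\{|w|\le2\sqrt n,\ \|Q\|_{\rm inj}\le10\sqrt n\}.$$

**Lemma C.2.** We have $\Pr(\mathcal E^c)\le2e^{-n/2}$. On $\mathcal E$, the loss (6) belongs to $\mathcal N(3,\kappa_0)$ in the linear model and to $\mathcal C(M_*)$ in the cubic model. The constants $\kappa_0,M_*\ge1$ are absolute.

*Proof.* Gaussian concentration gives $\Pr(|w|>2\sqrt n)\le e^{-n/2}$. The unit sphere has a $\frac16$-net of size at most $13^n$, and $\|Q\|_{\rm inj}$ is at most twice the maximum over triples from this net. So $\Pr(\|Q\|_{\rm inj}>10\sqrt n)\le13^{3n}e^{-25n/2}\le e^{-4n}$.

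In the linear model, the three hidden layers compute $(\rho(x_i),\chi(x_i))_i$, then $(h(z),s)$, then $f$. On $\mathcal E$ the weight matrices have bounded norms. Normalizing the activations changes these norms by an absolute factor.

In the cubic model, let $\Gamma$ be the symmetrization of $\Theta$ and put $b=\|\Gamma\|_{\rm inj}\le12\sqrt n$. Then

$$\partial_iz(x)=3n^{-1/2}\rho'(x_i)\,\Gamma[e_i,y,y].$$

In the notation of Appendix B.1, put $y^i=y(x^i)$ and $y^{ij}=y(x^{ij})$. These vectors have norm at most $1$, and changing one coordinate of $x$ moves $y$ by at most $2/\sqrt n$.

The vector $\Gamma[\cdot,y,y]$ has norm at most $b$. Replacing $y$ by $y^i$ changes its $i$-th entry by at most $4b/\sqrt n$. Hence $M_1(z)\le15\|\rho'\|_\infty b/\sqrt n$.

Next,

$$|\partial_iz(x^{ij})-\partial_iz(x^i)|\le\frac{6\|\rho'\|_\infty}{n}\,\big|\Gamma[e_i,e_j,y^i+y^{ij}]\big|.$$

The matrix $\Gamma[\cdot,\cdot,2y]$ has Frobenius norm at most $2b\sqrt n$. Replacing $2y$ by $y^i+y^{ij}$ changes its $(i,j)$ entry by at most $6b/\sqrt n$. Hence $M_2(z)\le48\|\rho'\|_\infty b/\sqrt n$.

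Both bounds are $O(1)$. Also $M_1(s)\le\|\chi'\|_\infty$ and $M_2(s)=0$. Applying Lemma B.2 to constant multiples of $h$ and $\psi$ finishes the proof. ∎

### C.2 Few measurements do not determine the gradient

**Lemma C.3.** In either model, let $\hat w$ be the conditional mean of $w$ after at most $R$ adaptive measurements. Then $\mathbb E|\hat w|^2\le a^2R$.

*Proof.* Condition on the algorithm's internal randomness. Each measurement is the inner product of $\theta=(w,Q)$ with a vector determined by earlier answers. Let $P$ project onto the span of these vectors. By induction on the measurements, the conditional law of $\theta$ is Gaussian with mean $P\theta$ and covariance $\mathrm{Id}-P$. The law of total variance gives $\mathbb E|\hat w|^2=\mathbb E\Pi$, where

$$\Pi=\sum_{r=1}^n\langle P(e_r,0),(e_r,0)\rangle=\sum_{r=1}^n|P(e_r,0)|^2.$$

In the linear model, $\Pi\le\operatorname{rank}P\le R$.

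In the cubic model, measurement $t$ corresponds to the vector

$$m_t=\big(a\langle\beta_t,\gamma_t\rangle\alpha_t,\ \alpha_t\otimes\beta_t\otimes\gamma_t\big).$$

Choose $\lambda_t\in\mathbb R^n$ such that $P(e_r,0)=\sum_t\lambda_{t,r}m_t$ for every $r$. The $n^2\times n^2$ matrix

$$Z=\sum_t(\lambda_t\otimes\beta_t)(\alpha_t\otimes\gamma_t)^\top$$

has rank at most $R$. The first expression for $\Pi$ gives

$$\Pi=a\sum_t\langle\lambda_t,\alpha_t\rangle\langle\beta_t,\gamma_t\rangle=a\operatorname{tr}Z.$$

The entries of $Z$ are exactly the $Q$-coordinates of the vectors $P(e_r,0)$. So the second expression gives $\|Z\|_F^2\le\Pi$. Therefore $\Pi\le a\sqrt R\,\|Z\|_F\le a\sqrt{R\,\Pi}$, which is the claim. ∎

**Lemma C.4.** In either model, suppose $f=\tilde h(z)+\text{const}$ on the vertices. Assume $\tilde h$ is odd, nondecreasing and $1$-Lipschitz, with slope $1$ on $[-\frac12,\frac12]$. If $a^2R\le n/256$, then every bounded estimator based on $R$ measurements satisfies

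$$\mathbb E|\hat g-g|^2\ge a^2/16,$$

where the expectation includes $(w,Q)$.

*Proof.* Let $\sigma=2X-\mathbf 1$. Then $y(X)=\sigma/\sqrt n$ and $g=2\,\mathbb E_\sigma[\sigma\,\tilde h(z)]$.

For fixed $\sigma$, the variable $z$ is a centered Gaussian with variance at most $2$. Its covariance with $\langle\sigma,w\rangle$ is $a\sqrt n$. Gaussian integration by parts and $\Pr(|z|\le\frac12)\ge\frac14$ give

$$\mathbb E\langle g,w\rangle=2a\sqrt n\;\mathbb E\tilde h'(z)\ge a\sqrt n/2.$$

Let $\sigma'$ be an independent copy of $\sigma$, with corresponding value $z'$, and put $r=\langle\sigma,\sigma'\rangle/n$. Given $\sigma,\sigma'$, the Gaussians $z,z'$ have equal variances, and their covariance has absolute value at most $a^2|r|+|r|^3$. The variable $\tilde h(z)$ is centered and has variance at most that of $z$. Its Hermite expansion therefore gives $|\mathbb E\tilde h(z)\tilde h(z')|\le|\mathbb Ezz'|$. Since $\mathbb Er^2=1/n$ and $\mathbb Er^4\le3/n^2$,

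$$\mathbb E|g|^2=4n\,\mathbb E\big[r\,\tilde h(z)\tilde h(z')\big]\le4a^2+\frac{12}n\le16a^2.$$

The residual $w-\hat w$ is orthogonal to every function of the observations. By Lemma C.3,

$$\mathbb E\langle g-\hat g,\,w-\hat w\rangle=\mathbb E\langle g,w\rangle-\mathbb E\langle g,\hat w\rangle\ge\frac{a\sqrt n}2-4a\cdot\frac{\sqrt n}{16}=\frac{a\sqrt n}4.$$

Cauchy–Schwarz and $\mathbb E|w-\hat w|^2\le n$ complete the proof. ∎

### C.3 Proof of Theorem 5.1

In every instance below, either $|\tilde h|\le1$, so that $|g|\le2$ by Bessel's inequality, or $g=2w/\sqrt n$. Thus $|g|\le4$ on $\mathcal E$, and $\mathbb E|g|^4=O(1)$.

Suppose an algorithm uses at most $R$ measurements and has mean squared error at most $a^2/64$ for each instance in $\mathcal E$. Project its output onto the ball of radius $4$. This does not increase the error on $\mathcal E$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(e^{-n/4})$ to the overall error. Since $a^2\ge1/n$, the overall error is below $a^2/16$ once $n\ge n_0$. Lemma C.4 then forces

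$$R>\frac{n}{256a^2}.\tag{7}$$

Let $N$ be the number of calls.

**Part 1.** Use the cubic model with $a=8M_*\delta$, which lies in $[n^{-1/2},1]$ if $c\le1/(8M_*)$. Run the algorithm on $f/M_*$ and multiply its output by $M_*$. By Lemma C.2, its error on $\mathcal E$ is at most $M_*^2\delta^2=a^2/64$. Lemma C.1 gives $R\le10N\sqrt n$, and (7) yields $N\ge c\sqrt n/\delta^2$.

**Part 2.** Use the linear model. Lemmas C.1 and C.2, together with (7) at $a=1$, give $N\ge c\sqrt n$.

**Part 3.** Use the linear model with piecewise linear $\rho$ and $\chi$, and with $h(t)=(t+1)_+-(t-1)_+-1$. Both $\rho$ and $\chi$ are affine combinations of four ReLUs.

Let $n'\in[n,2n)$ be a power of two, and let $O$ consist of $n$ columns of an $n'\times n'$ Hadamard matrix. With $\chi(x)=(\chi(x_i))_i$, put

$$\tilde s(x)=\frac1{n'}\|O\chi(x)\|_1,\qquad f=\big(h(z)+2-4\tilde s\big)_+.$$

Since $\|O/\sqrt{n'}\|=1$ and $|t|=t_++(-t)_+$, this is a ReLU network with three hidden layers and width $O(n)$. On $\mathcal E$ its spectral norms are bounded by an absolute constant, and we enlarge $\kappa_0$ to cover it. On the vertices, $f=h(z)+2$.

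The columns $O_i$ are orthogonal and have entries $\pm1$, so $\tilde s(x)\ge\langle O_i,O\chi(x)\rangle/n'=\chi(x_i)$ for every $i$. If any coordinate is soft, then $\tilde s\ge1$ and $f$ vanishes near $x$. Otherwise $z$ is constant near $x$, and one measurement determines the germ of $f$. Thus $R\le N$, and (7) gives $N\ge cn$.

**Part 4.** For vertex methods, Lemma C.1 gives $R\le N$ in the argument for part 1. For one hidden layer, use the linear model with $f=z$, which lies in $\mathcal N(1,\kappa_0)$ on $\mathcal E$. Its gradient vanishes at every vertex, so again $R\le N$. Both claims follow from (7). ∎

## D Beyond first order

### D.1 Proof of Theorem 6.1

**Lemma D.1.** Let $f\in\mathcal N(1,\kappa)$ and let the coins be fair. Let $T,A,B$ be the sets of indices for which $V_i$ lies in three fixed disjoint intervals. Suppose the last two intervals have lengths $\lambda_A,\lambda_B$ with $\lambda_A+\lambda_B\le\frac34$. Then

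$$\mathbb E|\square(T;A,B)|^2\le4(\kappa+\kappa^2)^2\kappa^6\,\lambda_A\lambda_B.$$

*Proof.* Up to a constant, $f(x)=\sum_kc_k\phi_k((Wx+b)_k)$ with $|c|,\|W\|\le\kappa$. The entries of $\xi=U-X$ are independent, centered and bounded by $1$. Put

$$t=W(X+\mathbf 1_T\odot\xi)+b,\qquad\alpha=W(\mathbf 1_A\odot\xi),\qquad\beta=W(\mathbf 1_B\odot\xi),$$

$$\omega_k(\tau)=\phi_k'(\tau+\alpha_k+\beta_k)-\phi_k'(\tau+\alpha_k)-\phi_k'(\tau+\beta_k)+\phi_k'(\tau).$$

The bounds on the third and fourth derivatives give $|\omega_k|,|\omega_k'|\le|\alpha_k\beta_k|$. For $i\notin A\cup B$,

$$\square_i=\sum_kc_kW_{ki}\,\omega_k\big(t_k+W_{ki}\xi_i\mathbf 1_{i\notin T}\big).$$

This differs from $\sum_kc_kW_{ki}\omega_k(t_k)$ by at most $\sum_k|c_k\alpha_k\beta_k|W_{ki}^2$. The matrix $(W_{ki}^2)$ has norm at most $\kappa^2$ by Lemma B.1. Hence

$$\sum_{i\notin A\cup B}\square_i^2\le(\kappa+\kappa^2)^2\sum_kc_k^2\alpha_k^2\beta_k^2.$$

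Given $V$, the variables $\alpha_k$ and $\beta_k$ are independent sums of independent centered terms. Since $A$ and $B$ are disjoint,

$$\mathbb E\,\alpha_k^2\beta_k^2\le\sum_{j\ne j'}W_{kj}^2W_{kj'}^2\,\lambda_A\lambda_B\le\kappa^4\lambda_A\lambda_B.$$

Finally, $\square_i$ is independent of $V_i$, and $\Pr(i\notin A\cup B)\ge\frac14$. So $\mathbb E\square_i^2\le4\,\mathbb E[\square_i^2\mathbf 1_{i\notin A\cup B}]$. Summing over $i$ proves the lemma. ∎

We now prove the theorem. The term $2\hat g_{1/2}-\hat g_1$ has mean $\nu(\varepsilon_0)$. By (5), for $1\le\ell\le m$,

$$\mathbb E\Delta'_\ell=\mu(4\varepsilon_\ell)-3\mu(2\varepsilon_\ell)+2\mu(\varepsilon_\ell)=\nu(\varepsilon_\ell)-\nu(\varepsilon_{\ell-1}).$$

Also $\mathbb E\Delta'_{m+1}=\mu(2\varepsilon_m)-2\mu(\varepsilon_m)+g=g-\nu(\varepsilon_m)$. The means telescope to $g$.

On $\mathcal N(1,\kappa)$, the term $2\hat g_{1/2}-\hat g_1$ has second moment $O_\kappa(1)$ by Propositions 2.3 and 4.1. Lemma D.1 and (5) give $\mathbb E|\Delta'_\ell|^2=O_\kappa(\varepsilon_\ell)$ for $\ell\le m$. For the last level, $\mathbb E|\Delta'_{m+1}|^2=O_\kappa(n\varepsilon_m^2)=O_\kappa(\varepsilon_m)$. Therefore

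$$\sum_\ell\frac{\mathbb E|\Delta'_\ell|^2}{q_\ell}=O_\kappa\Big(\sum_\ell2^{-\ell/2}\Big)=O_\kappa(1).\qquad∎$$

### D.2 Proof of Corollary 6.2

Draw independent copies $Y,Y'$ and define, for $x\in[0,1]^n$,

$$\tilde f(x)=f\big((Y_i+x_i(Y_i'-Y_i))_{i\le n}\big).$$

The linear part of the inner map has norm at most $\sqrt2$, so $\tilde f\in\mathcal N(L,\sqrt2\kappa)$. A call to $\tilde f$ costs one call to $f$.

Let $\tilde g$ be the gradient (1) of $\tilde f$ for fair coins, and put $\bar f_i(e)=\mathbb E[f(Y)\mid Y_i=e]$. A fair choice between $Y_j$ and $Y_j'$ has the law of $Y_j$. Hence $\mathbb E[\tilde g_i\mid Y_i,Y_i']=\bar f_i(Y_i')-\bar f_i(Y_i)$, and

$$\tfrac12\mathbb E\big[(Y_i'-Y_i)\,\tilde g_i\big]=\operatorname{Cov}(Y_i,f(Y))=\nabla_{\vartheta_i}\mathbb Ef(Y).$$

Apply (3) or (4) to $\tilde f$, call the result $\hat g$, and return $(\frac12(Y_i'-Y_i)\hat g_i)_{i\le n}$. This is unbiased, and its squared norm is at most $|\hat g|^2/2$. Proposition 2.3 bounds $|\tilde g|$ by a constant. Theorems 4.2 and 6.1 then give the stated variances. ∎

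## E Limitations

The variables are independent, and the loss is accessed only through values and gradients. The constants grow at least exponentially with depth. We report no experiments.

The dependence on $\delta$ is proved optimal for edge-smooth losses with $\delta\ge n^{-1/2}$. For networks, the lower bounds are at constant accuracy. The smooth hard networks use activations with flat pieces, so they do not give a lower bound for a prescribed analytic activation. For exactly two smooth hidden layers we prove the $O(\sqrt n)$ upper bound and do not determine whether it is tight.
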